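# Robust Aggregation Is Slow to Forget: Tight Limits on Certified Backdoor Removal in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifiably Robust Federated Learning (CRFL) clips the global model to norm $\rho$ and adds Gaussian noise of scale $\sigma$, so that clean rounds gradually erase a backdoor. Its analysis needs about $\exp(\rho^2/2\sigma^2)$ rounds to take effect. Under plain averaging, known techniques reduce this to $O(\rho^2/\sigma^2)$. We determine how much of that improvement survives when the server uses a robust aggregation rule. Consider memoryless, translation-equivariant rules that tolerate $f$ of $N$ clients, and put $\Lambda=\sqrt{f/N}\,\rho/\sigma$. On smooth convex losses, the best deterministic rule needs $\exp(\Theta(\Lambda^2))$ clean rounds in the worst case. The best randomized rule that stays within the range of its inputs needs $\exp(\Theta(\Lambda))$. For the geometric median, the total-variation contraction bound of CRFL is exactly optimal at every horizon, and it is approached by an arbitrarily small backdoor at one client.

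## 1. Introduction

Federated learning (FL) has two natural defenses against backdoors. Robust aggregation limits what an attacker can inject in one round. Noisy training on clean data removes what has already been injected. Xie et al. (2021) turned the second defense into a certificate by showing that each clean round of CRFL contracts the divergence between the clean and poisoned models by the factor
$$2\Phi(\rho/\sigma)-1, \tag{1}$$
where $\Phi$ is the standard normal distribution function. They also combined the two defenses, and reported much larger certified radii with the geometric median (RFA) than with averaging (FedAvg).

The factor (1) holds for every aggregation rule, but it is exponentially close to one. In their experiments, additional rounds did not increase the largest certified radius. For FedAvg the factor is very loose, because a round of convex training is nonexpansive. One might hope to design a robust rule that forgets equally fast.

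We show that this is impossible within the standard class of rules, and we find the optimal exponents.

| Aggregation rule | Worst-case rounds needed to forget |
|---|---|
| FedAvg (known) | $O(\rho^2/\sigma^2)$ |
| Best randomized robust rule | $\exp\Theta\big(\sqrt{f/N}\cdot\rho/\sigma\big)$ |
| Best deterministic robust rule | $\exp\Theta\big((f/N)\cdot\rho^2/\sigma^2\big)$ |
| Geometric median, even $N\ge4$ | $\exp\big((\tfrac12+o(1))\rho^2/\sigma^2\big)$, as given by (1) |

**Technical Contributions.**

- For every deterministic robust rule, we construct convex client losses under which training has two wells. A one-round attack can change which well is reached, and the change lasts $\exp(\Omega(\Lambda^2))$ rounds. The trimmed mean matches this exponent up to a constant.
- We give a randomized variant of Krum that forgets in $\exp(O(\Lambda))$ rounds, and prove a matching lower bound.
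- We show that (1) cannot be improved under RFA, and that inserting RFA weights into the FedAvg divergence bound is invalid.

## 2. Related work

**Backdoor Durability and Certification.** Bagdasaryan et al. (2020) and Zhang et al. (2022) measure empirically how long federated backdoors last. Saxena et al. (2026) and Rose and Oprea (2026) improve the conversion of divergence bounds into certificates. Our lower bounds concern the predictions themselves, so a better conversion cannot avoid them.

**Forgetting by Noisy Iteration.** Feldman et al. (2018) introduced the shifting argument for noisy nonexpansive maps, and Balle et al. (2019) tracked Lipschitz constants in it. Altschuler and Talwar (2022, 2023) obtained tight privacy and mixing bounds on bounded domains, which give the FedAvg row above. Our upper bounds use their argument, with an added change of measure on the sampled clients.

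**Robust Aggregation.** Standard rules include Krum (Blanchard et al., 2017), the trimmed mean (Yin et al., 2018) and RFA (Pillutla et al., 2022). Randomization has been used against heterogeneity (Karimireddy et al., 2022) and tailored attacks (Ramezani-Kebrya et al., 2022).

The closest work is Boudou et al. (2026). Answering a question of Boudou et al. (2025), they prove that only positively affine rules preserve the monotonicity of convex gradients, and derive consequences for convergence and stability. Like them, we turn a bad pair of inputs into convex losses. Their theorem shows that the nonexpansive analysis does not apply to robust rules. It does not decide whether noise still produces fast forgetting. That depends on more than the mean update: we exhibit two rules with the same mean update and exponents of order $\Lambda$ and $\Lambda^2$.

The sensitivity of centers to moving inputs is also studied in mobile facility location (Bereg et al., 2006). The instability of the geometric median near collinear inputs, which we use in Theorem 3, is known there (Durocher and Kirkpatrick, 2009).

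## 3. Preliminaries

### 3.1 Federated Training with an Aggregation Rule

Throughout, the model dimension is $d\ge2$, and
$$1\le f<N/2,\qquad \alpha=f/N,\qquad \Lambda=\sqrt\alpha\,\rho/\sigma .$$
From the broadcast model $w$, client $i$ takes $\tau_i$ SGD steps of size $\eta_i$ on a loss $\ell(w;z)$ and returns $\Psi_i(w)$. The server applies a measurable, possibly randomized rule $A:(\mathbb R^d)^N\to\mathbb R^d$ and sets
$$c_t=\mathrm{Clip}_\rho\big(A(\Psi_1(\widetilde w_{t-1}),\dots,\Psi_N(\widetilde w_{t-1}))\big),\qquad \widetilde w_t=c_t+\xi_t .$$
Here $\mathrm{Clip}_\rho$ is projection onto the ball of radius $\rho$, and $\xi_t\sim\mathcal N(0,\sigma^2I)$. All randomness is fresh in each round. The deployed model is $c_T$, and $\xi_T$ is the parameter-smoothing noise. We write $K$ for the Markov kernel $\widetilde w_{t-1}\mapsto\widetilde w_t$ of a clean round.

### 3.2 Threat Model

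As in CRFL, up to $R$ clients use poisoned data in a single round. All other rounds use clean data. Our attacks do not need to rescale their updates.

For $H\subseteq[N]$, let $\bar x_H$ be the mean of $(x_i)_{i\in H}$, and let $V_H=|H|^{-1}\sum_{i\in H}\|x_i-\bar x_H\|^2$.

**Definition 1.** A deterministic rule is *$f$-resilient* if $A(x)=v$ whenever at least $N-f$ inputs equal $v$.

This weak requirement is met by the trimmed mean, the coordinate-wise and geometric medians, and every rule with a finite robustness coefficient in the sense of Allouah et al. (2023). For randomized rules we use the mean-square form of their definition, together with a range condition.

**Definition 2.** A randomized rule is *$(f,\kappa)$-robust* if, for every input $x$:

1. $\mathbb E\|A(x)-\bar x_H\|^2\le\kappa V_H$ for every $H$ of size $N-f$.
2. Almost surely, each coordinate of $A(x)$ lies between the smallest and largest input values of that coordinate.

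The second condition holds whenever the output is a convex combination of the inputs.

## 4. Methodology

Two rules attain our bounds.

**Trimmed Mean.** In each coordinate, discard the $f$ largest and $f$ smallest values and average the rest.

**Sampled Krum.** Krum finds a client with a tight neighborhood and returns that client's input. We sample from the neighborhood instead.

> **Algorithm 1** Sampled Krum with $m$ draws
>
> 1. Find $j\in[N]$ and $G\subset[N]$ with $|G|=N-f$ that minimize $\sum_{i\in G}\|x_i-x_j\|^2$. Break ties by index.
> 2. Draw $i_1,\dots,i_m$ independently and uniformly from $G$.
> 3. Output $(x_{i_1}+\dots+x_{i_m})/m$.

Step 1 only requires sorting pairwise distances. The sets $G$ chosen in any two runs share at least $N-2f$ clients. The runs can therefore be coupled to draw the same clients, and a round in which they do so is nonexpansive.

## 5. Limits of Certified Forgetting

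### 5.1 Forgetting Time

**Goal of the Analysis.** We ask how many clean rounds make the law of the model insensitive to its past. The first two assumptions are those of CRFL.

**Assumption 1 (Convexity and Smoothness).** Each $\ell(\cdot;z)$ is convex and $\beta$-smooth, and $\eta_i\le1/\beta$.

**Assumption 2 (Lipschitz Gradient in the Data).** Each $\nabla_w\ell(w;\cdot)$ is $L_{\mathcal Z}$-Lipschitz.

**Assumption 3 (Equivariance).** For all $x$ and $v$, the output $A(x_1+v,\dots,x_N+v)$ has the law of $A(x)+v$.

Assumption 3 says that aggregating local models is equivalent to aggregating updates. All three assumptions are in force from now on. An *instance* consists of a loss, client datasets and local training parameters. Define
$$\Delta_n(A)=\sup_{\text{instances}}\ \sup_{w,w'}D_{TV}\big(K^n(w),K^n(w')\big),\qquad \mathcal T(A)=\min\{n:\Delta_n(A)\le\tfrac12\}.$$
After $n$ clean rounds, an attack of any size changes the law of the smoothed model by at most $\Delta_n$. This quantity is submultiplicative in $n$. The argument in Appendix B of Xie et al. gives $\Delta_n(A)\le(2\Phi(\rho/\sigma)-1)^n$ for every rule.

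**Main Results.**

**Theorem 1 (Deterministic Rules).** *Every deterministic $f$-resilient rule satisfies*
$$\Delta_n(A)\ge1-16\,n\,e^{-\Gamma}\quad\text{for all }n\ge1,\qquad\text{and hence}\quad\mathcal T(A)\ge e^{\Gamma}/32, \tag{2}$$
*with $\Gamma=2^{-14}\Lambda^2$. The trimmed mean satisfies $\mathcal T\le(3/\alpha)\,e^{4\Lambda^2}$.*

**Theorem 2 (Randomized Rules).** *Let $\kappa\ge1$ and $\rho/\sigma\ge70/\alpha$. Every $(f,\kappa)$-robust randomized rule satisfies (2) with $\Gamma=2^{-11}\Lambda/\sqrt\kappa$.*

*If $f\le N/3$, then Algorithm 1 is $\big(f,\frac2m+\frac{6f}{N-2f}\big)$-robust, and for all $\rho,\sigma$ it satisfies*
$$\mathcal T\le(3/\alpha)\exp\big(6\sqrt m\,\Lambda+6m\alpha\big).$$

Both lower bounds are realized by attacks within the threat model.

**Corollary 1 (Persistent Backdoors).** *Take $A$ and $\Gamma$ from either lower bound, and let $1\le R\le N$ and $T\ge1$. There are an instance, an initial model, a test point, and an attack by at most $R$ clients in round 1 with the following effect. The probability that the smoothed linear classifier of round $T$ predicts the positive class increases by at least*
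$$\frac{1-10\,T e^{-\Gamma}}{\lceil N/R\rceil}.$$

**Theorem 3 (Geometric Median).** *Let $N\ge4$ be even, and let $A$ be the exact, equally weighted geometric median. Then*
$$\Delta_n(A)=(2\Phi(\rho/\sigma)-1)^n\quad\text{for every }n.$$
*More generally, fix any schedule $(\rho_t,\sigma_t)_{t\le T}$ and any $\delta\in(0,1]$. There are instances with $1$-smooth, $(1-\delta/2)$-strongly convex losses and $L_{\mathcal Z}\le2$ in which one client perturbs one sample by norm $\delta$ in round 1, and the total variation between the clean and poisoned laws of $\widetilde w_T$ is arbitrarily close to*
$$\prod_{t=1}^T\big(2\Phi(\rho_t/\sigma_t)-1\big).$$

We make four remarks.

1. Algorithm 1 with $m=1$ is $(f,8)$-robust. Theorem 2 is therefore tight up to a constant in the exponent for every fixed $\kappa\ge8$. With $m=\lceil1/\alpha\rceil$, it has $\kappa=O(f/N)$ and exponent $O(\rho/\sigma)$.
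2. The mean of Algorithm 1 is the deterministic resilient rule $\bar x_G$. By Theorem 1, removing the sampling noise raises the exponent from order $\Lambda$ to order at least $\Lambda^2$.
3. Suppose (1) could be replaced by a factor $q$ for KL divergence. The proof of (2) starts from two laws at KL divergence $2\rho^2/\sigma^2$ and keeps their total variation at least $1/2$ for $n=\lfloor e^\Gamma/32\rfloor$ rounds. For $n\ge1$, Pinsker's inequality forces $1-q\le\log(4\rho^2/\sigma^2)/n$.
4. The divergence bound of CRFL tends to zero with $\delta$, whichever weights in $[0,1]$ are inserted into it. Theorem 3 shows that this bound, which was derived for FedAvg, does not extend to RFA.

### 5.2 Building Two Wells

The lower bounds have three steps, proved in Appendix A.

First, at any scale $r$ we find two input configurations on which the mean output of the rule overshoots the movement of the clients by order $\alpha r$. Both configurations have second moment only $O(\alpha r^2)$.

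Second, we build convex losses that present one configuration, up to translation, throughout a region around a point $\rho u$, and the other around $-\rho u$. Equivariance prevents the rule from responding to motion inside either region. Both regions then have an outward drift of order $\alpha r$.

Third, we bound the probability of escape. Robustness limits the rule's own variance to $O(\kappa\alpha r^2)$, which suggests an escape exponent of order
$$\frac{\alpha r\rho}{\sigma^2+\kappa\alpha r^2}.$$
For a deterministic rule the second term in the denominator is absent, and we take $r$ of order $\rho$. For a randomized rule we take $r=\sigma/\sqrt{\kappa\alpha}$.

### 5.3 Coupling Two Runs

The upper bounds, proved in Appendix B, steer two runs to the same point and bound the cost in relative entropy. For Algorithm 1 with one draw, forcing the runs to use the same client for $n$ rounds costs $O(\alpha n)$. Closing their gap with the noise costs $\rho^2/(n\sigma^2)$. The best choice of $n$ gives $O(1+\Lambda)$.

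**Scope.** The hard instances depend on the rule, and those of Theorem 3 have highly heterogeneous clients. The lower bounds do not cover rules with memory, rules such as norm-based screening that violate Assumption 3, or randomized rules that leave the range of their inputs. The upper bounds concern laws over the training randomness, and do not certify an individual trained model. Constants are not optimized.

## 6. Conclusion

How far the contraction bound of CRFL can be improved depends on the aggregation rule. Averaging admits a polynomial bound, and the geometric median admits no improvement. Between them, the optimal exponent is of order $\Lambda^2$ for deterministic robust rules and $\Lambda$ for randomized ones. Whether server memory or a non-equivariant rule can combine robustness with polynomial forgetting remains open.

# Appendix

- Appendix A proves the lower bounds of Theorems 1 and 2, and Corollary 1.
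- Appendix B proves the upper bounds of Theorems 1 and 2.
- Appendix C proves Theorem 3.

## A. Proofs of the Lower Bounds

### A.1 Preliminaries on Convex Losses

We use these standard facts (Bauschke and Combettes, 2017). For a proper closed convex function $g$, the Moreau envelope $F(w)=\min_y\{g(y)+\frac12\|w-y\|^2\}$ is convex and $1$-smooth. Every convex $1$-smooth function arises in this way. The gradient step $w-\nabla F(w)$ equals $\mathrm{prox}_g(w)$, the unique $y$ with $w-y\in\partial g(y)$.

Any finite family of convex $1$-smooth functions $F_k$ with bounded pairwise gradient differences yields an instance. Take $\ell(w;z)=\sum_kz_kF_k(w)$ with $z$ in the simplex, give each client one vertex as its data, and set $\eta_i=\tau_i=1$.

Throughout this appendix, $\varepsilon=\alpha/128<1/256$.

### A.2 Hard Inputs with Small Second Moment

**Lemma 1.** *Let $B$ be a deterministic, equivariant, $f$-resilient rule, and let $r>0$. There are $x,x'\in(\mathbb R^d)^N$ and $o\in\mathbb R^d$ such that:*

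*(a) $\|x_i'-x_i-o\|\le r$ for all $i$, but $\|B(x')-B(x)-o\|>(1+\varepsilon)r$.*

*(b) The differences $x_i'-x_i$ take at most three values.*

*(c) For $y\in\{x,x'\}$, every $y_i$ lies in $\mathrm{span}(e_1,e_2)$ and has norm at most $r/3$. Also $\frac1N\sum_i\|y_i\|^2\le2\alpha r^2/9$.*

*Proof.* Replacing $B$ by $x\mapsto B(rx)/r$, we may take $r=1$. Suppose the lemma fails. Take $o$ to be a unit vector $u$. Then every pair satisfying (b) and (c) obeys
$$\|x_i'-x_i\|^2\le2\langle x_i'-x_i,u\rangle\ \ \forall i\quad\Longrightarrow\quad\langle B(x),u\rangle\le\langle B(x'),u\rangle+\varepsilon. \tag{3}$$

Put $s_0=1/3$ and $s_{k+1}=s_k(1-\frac32s_k)/\sqrt2$, so that $s_k\le2^{-k/2}/3$. Write $v\mathbf 1_S$ for the configuration equal to $v$ on $S$ and zero elsewhere. Let $G_k$ be the supremum of $\langle B(s_ku\mathbf 1_S),u\rangle$ over unit vectors $u\in\mathrm{span}(e_1,e_2)$ and sets with $|S|\le2^kf$. Resilience gives $G_0=0$.

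Fix such a $u$ and a set $S$ with $|S|\le2^{k+1}f$. Split $S$ into $S_1,S_2$ of size at most $2^kf$ each. Write $u=(u_1+u_2)/\sqrt2$ with $u_1,u_2$ orthonormal in the plane. With $t=s_k$ and $h=t^2/2$, define
$$x_i=tu_j-h(u_1+u_2)\quad(i\in S_j),\qquad x_i=0\quad(i\notin S).$$
We have $(t-h)^2+h^2\le t^2$ and $|S|t^2/N\le2\alpha/9$. Hence all pairs used below satisfy (b) and (c).

For $i\in S$, the vector $x_i-s_{k+1}u$ has component $t^2/(2\sqrt2)$ along $u$ and an orthogonal part of norm $t/\sqrt2$. Since $t^4/8+t^2/2\le t^2/\sqrt2$, (3) gives
$$\langle B(s_{k+1}u\mathbf 1_S),u\rangle\le\langle B(x),u\rangle+\varepsilon.$$

The nonzero entries of $tu_1\mathbf 1_{S_1}-x$ are $h(u_1+u_2)$ and $hu_1+(h-t)u_2$. Both have $u_1$-component $h$ and squared norm at most $2h$. So (3) gives $\langle B(x),u_1\rangle\le G_k+\varepsilon$, and the same holds for $u_2$. Therefore
$$G_{k+1}\le\sqrt2\,(G_k+\varepsilon)+\varepsilon,\qquad\text{which gives}\qquad G_k\le(3+2\sqrt2)\,\varepsilon\,2^{k/2}.$$

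Next put $a_k=2^{-k/2}/s_k$. Then $a_1=6$. For $k\ge1$ we have $s_k\le1/6$, so
$$a_{k+1}-a_k=2^{-k/2}\frac{3/2}{1-3s_k/2}\le2\cdot2^{-k/2}.$$
Thus $a_k\le8+2\sqrt2$ for all $k$.

Let $J$ be least with $2^Jf\ge N$, so that $2^J<2/\alpha$. Taking $S=[N]$ shows $s_J\le G_J$. Hence
$$1\le(8+2\sqrt2)(3+2\sqrt2)\,\varepsilon\,2^J<64\,\varepsilon\cdot\frac2\alpha=1,$$
a contradiction. ∎

### A.3 A Convex Loss with Two Plateaus

**Lemma 2.** *Let $u$ be a unit vector and $Q=I-uu^\top$. Let $x^+,x^-\in\mathbb R^d$, and suppose $v=x^--x^+$ satisfies $0<\langle v,u\rangle\le2\theta$. There is a convex $1$-smooth $F$, with $\nabla F(w)-Qw$ bounded, such that for either sign*
$$w-\nabla F(w)=\langle w,u\rangle u+x^\pm$$
*whenever $\pm\langle w,u\rangle\ge\theta$ and $\pm\langle Qw,v\rangle\le\theta\langle v,u\rangle-\frac12\|v\|^2$.*

*Proof.* Write $a=\langle v,u\rangle$ and $p=Qv$. Let $q=\frac a2u+\lambda p$, where $\lambda\|p\|^2=a(\theta-a/2)$ if $p\ne0$, and $\lambda=0$ otherwise. Define $g(y)=|\langle q,y\rangle|$ on the strip $C=\mathbb Ru+[-\frac12,\frac12]p$, and $g=+\infty$ elsewhere. Let $F$ be the Moreau envelope of $g$ minus $\frac12\langle x^++x^-,w\rangle$. Then
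$$w-\nabla F(w)=\mathrm{prox}_g(w)+\tfrac12(x^++x^-).$$

As $g$ is even, it suffices to treat the plus sign. We must show that $\mathrm{prox}_g(w)$ equals $y=\langle w,u\rangle u-v/2\in C$. We have
$$\langle q,y\rangle\ge\tfrac a2(\langle w,u\rangle-\theta)\ge0,$$
so $q$ is a subgradient of $|\langle q,\cdot\rangle|$ at $y$. The remainder
$$w-y-q=Qw-(\lambda-\tfrac12)p$$
is orthogonal to $u$. If $p\neq0$, its inner product with $p$ is $\langle Qw,v\rangle-\theta a+\frac12\|v\|^2\le0$. Since $C-y=\mathbb Ru+[0,1]p$, the remainder is normal to $C$ at $y$. Hence $w-y\in\partial g(y)$.

Finally, for every $w$ we have $\mathrm{prox}_g(w)\in C$. Also $|\langle w-\mathrm{prox}_g(w),u\rangle|\le a/2$, because $g$ is $(a/2)$-Lipschitz along $u$. This gives the boundedness claim. ∎

### A.4 Escape from the Wells

**Lemma 3.** *Suppose the mean rule $B=\mathbb EA$ is $f$-resilient. Let $0<r\le\rho/8$, and take $x,x'$ from Lemma 1. Put*
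$$\mu=\frac{\rho\sqrt\varepsilon}3,\qquad\lambda=\frac{\varepsilon r}{4\sigma^2},\qquad\Gamma=\frac{\varepsilon r\rho}{16\sigma^2}.$$
*Assume that for $y\in\{x,x'\}$ the fluctuation $\zeta=A(y)-B(y)$ satisfies*
$$\|\zeta\|\le\min\{\mu/2,\,1/\lambda\}\ \text{ a.s.},\qquad\mathbb E\|\zeta\|^2\le\sigma^2/2. \tag{4}$$
*Then there are an instance and a unit vector $u$ with the following property, for either sign. If $\pm\langle c_1,u\rangle\ge0.99\rho$ and $\|Qc_1\|\le\mu/2$, then with probability at least $1-4ne^{-\Gamma}$,*
$$\pm\langle c_t,u\rangle>0\quad\text{and}\quad\pm\langle\widetilde w_t,u\rangle>0\qquad\text{for all }1\le t\le n.$$

*Proof.* **The instance.** Write $B(x')-B(x)-o=Lu$, with $u$ a unit vector and $L>(1+\varepsilon)r$. Put $r'=(1+\varepsilon/2)r$ and $b=(L-r')/2$. Then $b\ge\varepsilon r/4=\lambda\sigma^2$. Define
$$x_i^+=x_i'-B(x')+bu,\qquad x_i^-=x_i-B(x)-bu.$$
By equivariance, $B(x^\pm)=\pm bu$. The differences are
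$$v_i=x_i^--x_i^+=r'u-(x_i'-x_i-o).$$
Thus $\|v_i-r'u\|\le r$, which implies $2r'\langle v_i,u\rangle\ge\|v_i\|^2+\varepsilon r^2$.

Take $\theta=\rho/2\ge2r'$. Then $0<\langle v_i,u\rangle\le2\theta$, and
$$\theta\langle v_i,u\rangle-\tfrac12\|v_i\|^2\ \ge\ \frac\theta{4r'}\big(\|v_i\|^2+2\varepsilon r^2\big)\ \ge\ \frac{\rho\sqrt{2\varepsilon}}4\,\frac r{r'}\,\|v_i\|\ \ge\ \mu\|v_i\|.$$
Give client $i$ the function $F_i$ that Lemma 2 provides for $x_i^\pm$. These functions have bounded gradient differences, so they form an instance. Put
$$\Omega=\{w:\langle w,u\rangle\ge\rho/2,\ \ \langle Qw,v_i\rangle\le\mu\|v_i\|\ \ \forall i\}.$$
On $\pm\Omega$ we have $\Psi_i(w)=\langle w,u\rangle u+x_i^\pm$.

**The dynamics in a well.** We treat the plus sign, as the other is symmetric. While $\widetilde w_{t-1}\in\Omega$, equivariance lets us realize the process as
$$c_t=\mathrm{Clip}_\rho\big((\langle\widetilde w_{t-1},u\rangle+b)u+\zeta_t\big).$$
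Here the $\zeta_t$ are i.i.d. copies of $A(x')-B(x')$, independent of the Gaussian noise. It follows that $\|Qc_t\|\le\mu/2\le\rho/96$ and $\langle c_t,u\rangle>0$. If clipping is active, then $\|c_t\|=\rho$, so $\langle c_t,u\rangle\ge0.99\rho$.

With $X_t=b+\langle\zeta_t+\xi_{t-1},u\rangle$, we obtain
$$\langle c_t,u\rangle\ge\min\{0.99\rho,\ \langle c_{t-1},u\rangle+X_t\}.$$
By induction, if $\widetilde w_1,\dots,\widetilde w_{t-1}\in\Omega$, then
$$\langle\widetilde w_t,u\rangle\ge0.99\rho+\langle\xi_t,u\rangle+\min_{0\le k<t}\ \sum_{s=t-k+1}^tX_s. \tag{5}$$

**Exit along $u$.** The inequality $e^z\le1+z+z^2$ for $|z|\le1$, together with (4), gives
$$\mathbb Ee^{-\lambda X_s}\le\exp\big(-\lambda b+\tfrac12\lambda^2\sigma^2+\tfrac12\lambda^2\sigma^2\big)\le1.$$
The $X_s$ are independent. So $\exp(-\lambda\sum_{s=t-k+1}^tX_s)$ is a nonnegative supermartingale in $k$, and it is independent of $\xi_t$. Apply the maximal inequality conditionally on $\xi_t$. The right side of (5) is below $\rho/2$ with probability at most
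$$\mathbb Ee^{-\lambda(0.49\rho+\langle\xi_t,u\rangle)}=e^{\lambda^2\sigma^2/2-0.49\lambda\rho}\le e^{-\lambda\rho/4}=e^{-\Gamma}.$$

**Exit through a side.** A first exit through the constraint for $v_i$ requires $\langle\xi_t,Qv_i\rangle>\frac\mu2\|v_i\|$. This has probability at most
$$e^{-\mu^2/(8\sigma^2)}=e^{-\varepsilon\rho^2/(72\sigma^2)}\le e^{-\Gamma}.$$
There are at most three distinct $v_i$. A union bound over the time of the first exit completes the proof. ∎

### A.5 Lower Bounds of Theorems 1 and 2

Suppose Lemma 3 applies. Start two runs from $\widetilde w_1\sim\mathcal N(\pm\rho u,\sigma^2I)$, and test the sign of $\langle\widetilde w_{n+1},u\rangle$. By convexity of total variation,
$$\Delta_n\ge1-8(n+1)e^{-\Gamma}\ge1-16ne^{-\Gamma}.$$
It remains to choose $r$ and check (4).

**Deterministic rules.** Here $\zeta=0$. Taking $r=\rho/8$ gives $\Gamma=2^{-14}\Lambda^2$.

**Randomized rules.** The mean rule is $f$-resilient, because $V_H=0$ forces $A(x)=\bar x_H$ almost surely. Take $r=\sigma/\sqrt{\kappa\alpha}$. The hypotheses give $r\le\rho\sqrt\alpha/70$, which is at most $\mu/2$ and at most $\rho/8$. Also $\lambda r=1/(512\kappa)\le1$.

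By Lemma 1(c) and the range condition, $A(y)$ and $B(y)$ lie in the square $[-r/3,r/3]^2\times\{0\}$. Hence $\|\zeta\|\le r$. For any $H$ of size $N-f$,
$$\mathbb E\|\zeta\|^2\le\kappa V_H\le\frac{\kappa}{N-f}\sum_i\|y_i\|^2\le\frac{4\kappa\alpha r^2}9\le\frac{\sigma^2}2.$$
So (4) holds, and $\Gamma=2^{-11}\Lambda/\sqrt\kappa$. ∎

### A.6 Proof of Corollary 1

We first show how to prescribe a local model at a distant initial point without disturbing the wells.

**Lemma 4.** *Let $F$ be convex and $1$-smooth, with gradient step $\Psi$. Let $\mathcal B$ be a closed ball and $e$ a unit vector. Suppose $\langle y,e\rangle>\max_{w\in\mathcal B}\langle\Psi(w),e\rangle$. Then some convex $1$-smooth function has a gradient step that has bounded range, agrees with $\Psi$ on $\mathcal B$, and maps $Me$ to $y$ for all large $M$.*

*Proof.* Write $F$ as the Moreau envelope of $g$. The function $g$ is bounded on the compact set $Y=\Psi(\mathcal B)$, because $g(\Psi(w))=F(w)-\frac12\|w-\Psi(w)\|^2$. Let $g_0$ equal $g$ on $Y$, a constant $C$ at $y$, and $+\infty$ elsewhere. Its closed convex envelope $\widetilde g$ has bounded domain.

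For $p\in Y\cup\{y\}$, we have $\mathrm{prox}_{\widetilde g}(w)=p$ provided that
$$g_0(p)+\langle w-p,\,p'-p\rangle\le g_0(p')\qquad\text{for all }p'\in Y\cup\{y\}.$$
For $w\in\mathcal B$ and $p=\Psi(w)$, this holds on $Y$ because $w-p\in\partial g(p)$. It holds at $y$, uniformly in $w\in\mathcal B$, once $C$ is large. For $w=Me$ and $p=y$, it holds for large $M$, because $\langle e,p'-y\rangle$ is uniformly negative on $Y$. The Moreau envelope of $\widetilde g$ is the required function. ∎

*Proof of Corollary 1.* Take the functions $F_i$ and the vector $u$ from Lemma 3, and a unit vector $e\perp u$. Choose a ball $\mathcal B$ about the origin so large that, whatever the clipped models are, $\widetilde w_1,\dots,\widetilde w_T\in\mathcal B$ except with probability $e^{-\Gamma}/N$.

Put $y^\pm=M_1e\pm M_2u$. Choose $M_1$ so that Lemma 4 applies to every $F_i$. Then choose $M_2$ so that $\mathrm{Clip}_\rho(y^\pm)$ meets the conditions on $c_1$ in Lemma 3. Lemma 4 gives functions $F_i^\pm$ whose gradient steps agree with that of $F_i$ on $\mathcal B$ and map a common initial model $w_0=Me$ to $y^\pm$. Their gradient differences are bounded.

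Let $D_j$ be the data in which the first $j$ clients hold $F_i^+$ and the others hold $F_i^-$. Let $P_j$ be the probability that $\langle c_T,u\rangle>0$ when round 1 uses $D_j$ and later rounds use the original $F_i$. Under $D_0$ and $D_N$, the first-round inputs are unanimous. Lemma 3 therefore gives $P_N-P_0\ge1-8Te^{-\Gamma}$. So there are $j<j'\le j+R$ with
$$P_{j'}-P_j\ge\frac{1-8Te^{-\Gamma}}{\lceil N/R\rceil}.$$

Take $D_j$ as the clean data and $D_{j'}$ as the poisoned data of round 1. Using $D_j$ in the later rounds changes each of the two probabilities by at most $e^{-\Gamma}/N$. Finally, Gaussian parameter smoothing preserves the prediction $\operatorname{sign}\langle c_T,x_{\rm test}\rangle$ of a linear classifier. Taking $x_{\rm test}=u$ proves the claim. ∎

## B. Proofs of the Upper Bounds

### B.1 A General Coupling Bound

Let $P_w$ be the law of the aggregated model, before clipping, when $w$ is broadcast.

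**Lemma 5.** *Suppose that for every instance and all $w,w'$ there are jointly distributed $Y,Y'$ with*
$$\|Y-Y'\|\le L\|w-w'\|\ \text{ a.s.},\qquad D_{KL}(Y\|P_w)+D_{KL}(Y'\|P_{w'})\le\omega.$$
*For $n\ge1$, put $S_n=\sum_{k=0}^{n-1}L^{-2k}$ and $D=n\omega+\rho^2/(\sigma^2S_n)$. Then $\Delta_n\le1-\frac12e^{-D}$ and $\mathcal T\le3ne^D$.*

*Proof.* Define two auxiliary runs $v_t,v_t'$ from arbitrary starting points $w,w'$. In round $t$, draw $(Y,Y')$ for the current states and clip them to $c,c'$. Put $a_t=2\rho L^{-(t-1)}/S_n$. Let $h$ point along $c'-c$ and have length $\min\{a_t,\|c'-c\|\}$. Using common noise, set
$$v_t=c+\xi_t+h/2,\qquad v_t'=c'+\xi_t-h/2.$$
The first clipped models are at most $2\rho$ apart, and clipping is nonexpansive. Induction gives
$$\|v_t-v_t'\|\le2\rho L^{t-1}(1-S_t/S_n).$$
Hence $v_n=v_n'$. Call their common law $\nu$.

In round $t$, the shift costs each run at most $a_t^2/(8\sigma^2)$ in KL divergence. The chain rule, convexity and data processing give
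$$D_{KL}(\nu\|K^n(w))+D_{KL}(\nu\|K^n(w'))\le n\omega+\sum_{t=1}^n\frac{a_t^2}{4\sigma^2}=D.$$
Let $p,p'$ be the densities of $K^n(w)$ and $K^n(w')$. Jensen's inequality under $\nu$ gives $\int\sqrt{pp'}\ge e^{-D/2}$. By Cauchy–Schwarz,
$$e^{-D}\le\int\min(p,p')\int\max(p,p')\le2\big(1-D_{TV}(p,p')\big).$$
This proves the first claim. Submultiplicativity then gives $\mathcal T\le n\lceil2e^D\ln2\rceil\le3ne^D$. ∎

In each application, both runs use the same minibatches. Assumption 1 then makes every $\Psi_i$ nonexpansive. For FedAvg, the choices $L=1$, $\omega=0$ and $n=\lceil\rho^2/\sigma^2\rceil$ recover the known bound $\mathcal T\le9\lceil\rho^2/\sigma^2\rceil$.

### B.2 Trimmed Mean

Sorting is nonexpansive in $\ell_2$. Applying Cauchy–Schwarz in each coordinate and summing gives
$$\|A(x)-A(x')\|^2\le\frac1{N-2f}\sum_i\|x_i-x_i'\|^2.$$
So Lemma 5 applies with $\omega=0$ and $L^{-2}=1-2\alpha$. Take $n=\lceil1/(2\alpha)\rceil\le1/\alpha$. Then $S_n\ge(1-e^{-1})/(2\alpha)\ge1/(4\alpha)$, and $D\le4\Lambda^2$. ∎

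### B.3 Sampled Krum

**Robustness.** The rule is equivariant, and its output is a convex combination of the inputs. Fix $H$ of size $N-f$. Comparing the minimizing pair in Step 1 with the pairs $(j',H)$, averaged over $j'\in H$, gives $V_G\le2V_H$.

Put $I=G\cap H$, so that $|I|\ge N-2f$. For $S\in\{G,H\}$, the variance $V_S$ is at least the between-group variance of the partition into $I$ and $S\setminus I$. Hence
$$\|\bar x_I-\bar x_S\|^2\le\frac{|S\setminus I|}{|I|}V_S\le\frac f{N-2f}V_S.$$
It follows that
$$\mathbb E\|A(x)-\bar x_H\|^2=\frac{V_G}m+\|\bar x_G-\bar x_H\|^2\le\Big(\frac2m+\frac{(1+\sqrt2)^2f}{N-2f}\Big)V_H.$$
This proves the robustness claim, since $(1+\sqrt2)^2<6$.

**Forgetting.** Let $G,G'$ be the sets selected in the two runs. Define $Y,Y'$ using the same $m$ independent uniform draws from $G\cap G'$. Then $L=1$. For $\alpha\le1/3$, the total KL cost is at most
$$2m\log\frac{N-f}{N-2f}\le6m\alpha=:\omega.$$
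Take $n=\lceil\rho/(\sigma\sqrt{6m\alpha})\rceil$. Then
$$D\le2\sqrt{6m}\,\Lambda+6m\alpha\le5\sqrt m\,\Lambda+6m\alpha,\qquad n\le\frac{1+\Lambda}\alpha\le\frac{e^\Lambda}\alpha.$$
Lemma 5 gives the stated bound. ∎

## C. Proof of Theorem 3

**The instance.** Put $a=\delta/4$. For data $z=(s,y)\in\{\pm1\}\times\mathbb R^d$, define
$$\ell(w;z)=\tfrac12\|w\|^2-a\log\cosh(w_1+sw_2)-\langle y,w\rangle.$$
The Hessian lies between $(1-2a)I$ and $I$, and $L_{\mathcal Z}\le2$. Each client holds one sample, and $\eta_i=\tau_i=1$. All local models will lie in the first coordinate plane, so we write two coordinates. With $t_s=\tanh(w_1+sw_2)$, the local model is
$$y+a\,t_s\,(1,s).$$

Arrange the clients in pairs. The two members of a pair of type $s$ have $y=\pm(M,-s)$, where $M\ge1$. Use one pair of type $+$ and $N/2-1$ pairs of type $-$.

**The geometric median.** The sum of the distances to the two members of a pair is minimized exactly on the segment joining them. The segment of type $s$ is
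$$\{a\,t_s(1,s)+\lambda_s(M,-s):|\lambda_s|\le1\}.$$
The two segments are not parallel. They meet at the parameters
$$\lambda_\pm=\frac a2(t_++t_-)\pm\frac a{2M}(t_--t_+)\in(-1,1).$$
The unique geometric median is therefore their intersection,
$$\frac a2\Big((M+1)(t_++t_-),\ \ (1+1/M)(t_+-t_-)\Big).$$
The sum $t_++t_-$ has the sign of $w_1$. As $M\to\infty$, the clipped median in round $t$ thus converges to $\rho_t\operatorname{sign}(w_1)e_1$, locally uniformly on $\{w_1\ne0\}$.

**The attack.** Start from the model $e_1$, so that $t_+=t_-=\tanh1$. The clean run has $c_1\to\rho_1e_1$.

In round 1, the attacker changes the sample $(+1,(M,-1))$ to $(+1,(M,-1-\delta))$. The segment of type $+$ now has its midpoint lowered by $\delta/2$, and its direction is $(M,-1-\delta/2)$. The segments meet at
$$\lambda_+=\lambda_-=\frac{\delta(\tanh1-1)}{4+\delta}\in(-1,0).$$
The first coordinate of the median tends to $-\infty$, and the second stays bounded. So the poisoned run has $c_1\to-\rho_1e_1$.

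**The limit.** Fix the noise and let $M\to\infty$. By induction on $t\le T$, each run converges almost surely to a chain with
$$\widetilde w_1=\pm\rho_1e_1+\xi_1,\qquad\widetilde w_t=\rho_t\operatorname{sign}\langle\widetilde w_{t-1},e_1\rangle\,e_1+\xi_t.$$
In this chain, the sign of the first coordinate flips in round $t$ with probability $\Phi(-\rho_t/\sigma_t)$, independently of the past. The probabilities of the event $\langle\widetilde w_T,e_1\rangle>0$ in the two runs therefore differ, in the limit, by
$$\prod_{t=1}^T\big(2\Phi(\rho_t/\sigma_t)-1\big).$$

This product is also an upper bound on the total variation. Two Gaussians with covariance $\sigma_t^2I$ and means in the ball of radius $\rho_t$ are at distance at most $2\Phi(\rho_t/\sigma_t)-1$, and these contraction coefficients multiply over rounds.

Finally, two clean runs started from $\pm e_1$ have the same limits. This gives $\Delta_n(A)=(2\Phi(\rho/\sigma)-1)^n$. ∎
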